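# Robust Learning is Rich at Every Ordinal

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is robustly learnable if no general recursive operator turns it into an unlearnable class. Jain, Smith and Wiehagen proved that the finite levels of the mind change hierarchy are separated by robustly learnable classes.

We separate all constructive ordinal levels, and control the difficulty of a class independently of the difficulty of its images. For constructive ordinals β ≤ α with α ≥ 1, we construct a class which needs exactly β mind changes, while its hardest image needs exactly α. One class serves for all notations of these ordinals, and none of its infinite subclasses is learnable by enumeration.

We also determine all inclusions among the robust versions of the criteria Ex_b^a, and prove that a level of the hierarchy can be separated from all lower levels by a *uniformly* robustly learnable class if and only if it is a limit level.

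## 1 Introduction

Suppose a learner is shown the values of an unknown function, and proposes programs for it. The number of proposals it may have to withdraw measures how hard its task is. Now suppose the data first pass through a computable transformation. How much harder can the task become? And which degrees of difficulty are possessed by tasks that no transformation makes harder?

In Gold's model [Gol67], such questions go back to Bārzdiņš. Many learnable classes are built by writing a program for each function into its values, and an operator can erase this program. Bārzdiņš conjectured that a class which stays learnable under all operators must be learnable by enumeration. Zeugmann [Zeu86] confirmed versions of this, in particular for learning without mind changes. Fulk [Ful90] refuted it for learning in the limit. He also showed that the anomaly hierarchy collapses when robustness is required.

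The closest predecessor of the present paper is that of Jain, Smith and Wiehagen [JSW01]. Their main result (Theorem 24) gives, for each finite n ≥ 1, a class which is robustly learnable with n mind changes but is not learnable with n − 1. Their Corollary 32 gives a class learnable with n − 1 mind changes whose hardest image needs n. All these classes lie within a recursively enumerable class of step functions.

The mind change hierarchy continues through the constructive ordinals [FS93]. At transfinite levels, the power of a learner can depend on the notation used for its ordinal [Amb95]; see also [AFS99]. Our main result, Theorem 8, improves the theorem of [JSW01] in four respects.

- It holds at every constructive ordinal α ≥ 1.
- A single class is robustly learnable under every recursive presentation of α.
- The class itself can be given any complexity β ≤ α. Thus a class learnable without mind changes can have any prescribed robust complexity.
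- The class has finite intersection with every recursively enumerable class of recursive functions.

The method has two further applications. First, one mind change together with finitely many anomalies can robustly achieve what no ordinal number of mind changes achieves without anomalies (Theorem 17). So Fulk's collapse fails when mind changes are bounded, and we obtain the complete robust counterpart of the inclusion table of Case and Smith [CS83] (Corollary 18). Second, only finite classes are uniformly robustly learnable with a fixed finite number of mind changes [JSW01, Theorem 44]. We show that a corresponding collapse occurs at every successor ordinal, and at no limit ordinal (Theorems 19 and 20).

Other work on robustness includes Jain's robust separation of behaviorally correct from explanatory learning [Jai99], and the hyperrobust learning of Ott and Stephan [OS02]. Case, Jain, Stephan and Wiehagen [CJSW04] separated robust from uniformly robust learning. They also classified criteria by whether they admit robust classes that are not learnable by enumeration, and we claim no priority for the mere existence of such classes at finite levels. A survey is given in [JS03].

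Several ideas below are borrowed. The tree of labels and the priority mechanism come from [JSW01], whose "stars" are the model for our certificates. Keeping one function value undecided while defining later ones is the anomaly marker technique of [CS83]. Lower bounds from iterated accumulation points are standard [Aps94, LS06]. We combine these in a construction that runs on all labels, including those carrying nonterminating programs or false information about ordinals. The desired class is selected from it afterwards, noneffectively.

Section 2 contains definitions and three propositions. The main theorem is proved in Section 3. Anomalies are treated in Section 4, and uniformity in Section 5. Section 6 closes with some open questions.

## 2 Notation and Preliminaries

For recursion theory we follow [Rog67]. N is the set of natural numbers, φ is an acceptable programming system, and ⟨·,·⟩ is a recursive pairing bijection. The symbol ∗ stands for "finitely many", and n < ∗ for n ∈ N. "Almost all" means all but finitely many.

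A *segment* is a finite sequence of natural numbers, and a *string* is a binary segment. We write |σ| for length, στ for concatenation, and f[n] for the first n values of f. Segments are regarded as finite functions. Two partial functions are *inconsistent* if they are defined and different at some argument.

Zero is the constant function 0. For a total function f, define f̂ by f̂(⟨x,y⟩) = f(x), and put Ĉ = {f̂ | f ∈ C}. If f ≠ g, then f̂ and ĝ differ infinitely often. A class is in **NUM** if it is contained in {G(j,·) | j ∈ N} for some total recursive G.

### 2.1 Function Identification

**Definition 1** An *α-counter* is a recursive set A ⊆ N with a recursive well-ordering ≺ of type α + 1. For γ ≤ α, the element in position γ is denoted by A(γ).

An α-counter exists exactly when α is constructive. Each Kleene notation for α yields one, by listing that notation and its predecessors without repetition. There are only countably many counters.

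**Definition 2** (cf. [Gol67, CS83, FS93])

(a) A *learner* assigns to each segment a finite list of programs, its *announcements*, so that extending the segment can only extend the list. A *machine* is a computable learner.

(b) A learner *identifies* f if it makes a last announcement on f, and this is a program for f. For a ∈ N ∪ {∗}, identification *with a errors* allows the last program to be wrong or undefined at no more than a arguments.

(c) For a, b ∈ N ∪ {∗}, Ex_b^a consists of the classes of recursive functions identified with a errors by some machine making at most b + 1 announcements. There is no bound if b = ∗. We write Ex_b for Ex_b^0.

(d) An *α-learner* attaches an ordinal ≤ α to each announcement, so that these ordinals strictly decrease along every list. It need not be computable.

(e) For an α-counter A, an *A-machine* is an α-learner which is computable when ordinals are written as elements of A. Ex_A consists of the classes of recursive functions identified by some A-machine.

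If A is an n-counter with n finite, then Ex_A = Ex_n.

We describe machines as procedures reading their input. On a segment σ, a procedure is run for at most |σ| steps, stopping if it needs more data. For an A-machine, we suppress any announcement whose attached value is outside A or is not below the preceding value. With this convention every procedure defines an A-machine, and decrease of the values needs checking only on the functions to be learned.

### 2.2 Operators

We use the standard enumeration Θ_0, Θ_1, … of the recursive operators, as they act on total functions [JSW01, Proposition 7]. Thus Θ_r(σ) is a finite function, computable from r and σ and monotone in σ, and Θ_r(f) = ⋃_n Θ_r(f[n]). The recursion theorem with parameters is available for this enumeration. An operator is *general recursive* if its value on every total function is total.

**Definition 3** (cf. [JSW01]) Let I and J be identification criteria.

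(a) A class C is *(I, J)-robust* if C ∈ I and Θ(C) ∈ J for all general recursive Θ. We write Rob(I, J) for the collection of these classes, and Rob(I) for Rob(I, I).

(b) C is in UniRob(Ex_A) if from each r one can compute an A-machine which identifies Θ_r(C) whenever Θ_r is general recursive.

Since operators can be composed effectively, Rob(I) and UniRob(Ex_A) are closed under general recursive operators.

### 2.3 Some Useful Propositions

The first proposition is the ordinal form of [JSW01, Proposition 11].

**Proposition 4** *Let A be an α-counter. Suppose an A-machine identifies S using only ordinals below α, and F is a finite class of recursive functions. Then an A-machine identifies S ∪ F. The same holds for identification with errors.*

PROOF. Read the input until at most one member of F agrees with it. If one does, announce a program for it with value A(α), and wait for a disagreement. Once no member of F agrees with the input, run the given machine from the beginning. ∎

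For finite sequences, u ⊑ v means that u is an initial part of v, possibly v itself. The empty sequence is the *root*. Children and parents have their usual meaning.

**Definition 5** An *α-tree* is a set T of finite sequences, closed under initial parts, with an ordinal-valued *rank* ρ such that:

- the root has rank α;
- each child has smaller rank than its parent;
- for each v ∈ T and γ < ρ(v), infinitely many children of v have rank γ.

**Proposition 6** *Let T be an α-tree and let g_v, for v ∈ T, be distinct total functions. Suppose that, for all v and n, almost all children w of v satisfy g_w[n] = g_v[n]. Then no γ-learner with γ < α identifies all the g_v. If any two of these functions differ infinitely often, this remains true when finitely many errors are allowed.*

PROOF. Suppose a γ-learner identifies all the g_v. We show by induction on ρ(v) that the ordinal δ attached to its last announcement on g_v is at least ρ(v).

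Let this announcement be made on g_v[n]. If δ < ρ(v), choose a child w of rank δ with g_w[n] = g_v[n]. The announced program is not adequate for g_w. So the last announcement on g_w comes later, and carries an ordinal below δ = ρ(w). This contradicts the induction hypothesis. At the root we obtain γ ≥ α. ∎

A *label* is a finite sequence of natural numbers. The next proposition provides a tree of labels whose ranks can be computed in every counter.

**Proposition 7** *Let α ≥ 1 be constructive. There are an α-tree T of labels, a recursive set of "marked" labels, and a partial recursive {0,1}-valued function ψ(v, j, σ) with the following properties.*

(a) *For every δ and every δ-counter A, there is a recursive map κ_A from labels to A such that κ_A(v) = A(ρ(v)) whenever v ∈ T and ρ(v) ≤ δ.*

(b) *Marked members of T have rank 0. Each member of positive rank has exactly one marked child in T.*

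(c) *ψ(v,·,·) is total for v ∈ T. For each total recursive G there is an i such that almost all v ∈ T satisfy ψ(v, ⟨i,j⟩, σ) ≠ G(j, |σ|) for all j and σ.*

PROOF. Let S consist of all sequences ((γ_1,n_1), …, (γ_l,n_l)) with α > γ_1 > … > γ_l and n_1, …, n_l ∈ N. Give such a sequence rank γ_l, and give the empty sequence rank α. This is a countable α-tree.

List, noneffectively, its nonempty members x_0, x_1, …, all counters A_0, A_1, …, and all total recursive functions G_0, G_1, … of two arguments. If x_k ends in (γ,n), let c(x_k) be a number coding the following finite information:

1. the number k;
2. a bit, equal to 1 exactly when (γ,n) = (0,0);
3. numbers a_0, …, a_k, where a_i = A_i(γ) if this exists, and a_i = 0 otherwise;
4. a program for a total {0,1}-valued function ξ such that ξ(⟨i,j⟩, σ) ≠ G_i(j, |σ|) for all i ≤ k, all j and all σ.

Replace each member of S by the sequence of codes of its nonempty initial parts. Since c is injective, this gives an isomorphic tree T of labels.

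Mark a nonempty label if the bit in its last entry is 1. Compute ψ(v,·,·) by the program in the last entry of v, replacing values above 1 by 1. At the root let ψ be 0. Then (b) and (c) hold.

For (a), let A = A_i. Read a_i from the last entry of the label, using the least element of A if a_i is missing or outside A. This gives the required value except possibly at the root and at the labels of x_0, …, x_{i−1}. Correct these by a finite table. ∎

## 3 Robust Learning with an Ordinal Number of Mind Changes

We now come to the main result.

**Theorem 8** *Let β ≤ α be constructive ordinals with α ≥ 1. There is an infinite class C of {0,1}-valued recursive functions such that:*

(a) *C ∈ Rob(Ex_B, Ex_A) for every β-counter B and every α-counter A.*

(b) *No γ-learner with γ < β identifies C.*

(c) *For some general recursive operator Γ, no γ-learner with γ < α identifies Γ(C).*

(d) *No infinite subclass of C is in* **NUM**.

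PROOF. We first give a recursive construction with two parameters. One is a nonempty recursive set L of labels, closed under initial parts. The other is an algorithm for a partial {0,1}-valued function ψ(v, j, σ). Claims 9 to 12 hold for all choices of these parameters, and will be used again later.

Fix a recursive bijection from labels to N under which every label has a larger number than its parent. We identify labels with their numbers. In particular, the root is 0.

The construction manipulates *tokens*. At stage s, by which we mean at its beginning, finitely many tokens are alive. They have distinct labels from L. Each holds either one string of length s, or two strings σ00^k and σ10^k of length s. In the second case the token is *open at σ*, and discarding one of its strings *closes* it. Initially there is one token, labelled by the root and holding the empty string.

A recursive schedule assigns one of the following tasks to each stage, so that every task occurs infinitely often. A task does nothing if a token it needs is absent or its condition fails.

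**Birth(v)**, for v ∈ L other than the root. If v has no living token but its parent does, let σ be the lexicographically first string of the parent's token. Create a new token with label v and give it σ1.

**Work(v)**, for v ∈ L.

- If the token of v holds a single string σ, replace it by σ0 and σ1.
- If instead the token is open at σ, let j be the number of times Work(v) has closed this token. If ψ(v, j, σ) halts within s steps with value c, discard the string which does not extend σc.

**Test(v, r)**, for v ∈ L and r < v. Suppose the token t of v has not yet issued an r-certificate. Suppose also that it holds a string σ such that Θ_r(σ) is inconsistent with Θ_r(τ) for every τ held by a token with label less than v. Take the first such σ, and then:

1. discard the other string of t, if any;
2. remove all tokens with labels greater than v;
3. let t issue the *r-certificate* (t, Θ_r(σ)).

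At the end of stage s, append 0 to every string of length s that is still held. This completes the construction.

By induction, the strings held at any stage are pairwise distinct.

**Claim 9** *Each v ∈ L receives at least one and at most v! tokens. The last one is never removed.*

PROOF. Use induction on v. A token of v is removed only when a token with a label u < v issues a certificate. Each such token issues at most u certificates. So v receives at most 1 + ∑_{u<v} u·u! = v! tokens. After the last of these certificates, and after the parent has its last token, Birth(v) supplies a token if v has none. This token stays alive. □

Call this token *final*. A total function g is a *branch* of v if the final token of v holds g[s] at almost all stages s. Different labels have no branch in common.

**Claim 10** *Let v ∈ L.*

(a) *v has one or two branches, and they are recursive. For each n, at almost all stages every string of its final token extends g[n] for some branch g of v.*

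(b) *If g is a branch of v, then at stage s the string g[s] is held by the final token of the longest u ⊑ v whose final token already exists.*

(c) *If ψ(v,·,·) is total, then v has exactly one branch, denoted by f_v. For every j there is an m with f_v(m) = ψ(v, j, f_v[m]). For every n, almost all children of v have only branches extending f_v[n].*

PROOF. (a) Whenever a token holds a single string, all its later strings extend that one. If this happens infinitely often for the final token, the union of these single strings is the only branch, and it is recursive. Otherwise the token is eventually open at a fixed σ forever, and the branches are σ00^∞ and σ10^∞. The last assertion holds in both cases.

(b) Suppose a token t holds a string at stage s + 1. The prefix of length s was held at stage s by t or, if t was created during that stage, by the token of the parent. In the latter case, if t is final then so is the parent's token, since removing it would also remove t. Now trace g backwards from a large stage.

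(c) The final token cannot stay open forever, since Work(v) would close it. So there is one branch, and the token is opened and closed infinitely often. At most v closings are due to tests. Hence Work(v) closes it once for each j, which gives the equation.

At most one token is created per stage. So almost all children receive their final tokens at stages when every string of v extends f_v[n]. □

For a token t, let p(t) be the following program. On input x, run the construction to the first stage s > x at which t either holds a single string σ or has been removed. Output σ(x) in the first case and 0 in the second.

If t has label v and ψ(v,·,·) is total, then p(t) computes a total function. This function is f_v if t is final. Let q_r(t) be a program for Θ_r(φ_{p(t)}), obtained effectively from r and t.

A certificate (t, η) *fits* h if η ⊆ h. The next claim says that a learner may trust a fitting certificate, although it cannot in general tell which tokens are final.

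**Claim 11** *Let g be a branch of v, and let h = Θ_r(g).*

(a) *Every r-certificate fitting h is issued by the final token of some u ⊑ v with u > r.*

(b) *Suppose Θ_r is total on all branches. Let w be the least label having a branch with image h, and suppose w > r. Then w ⊑ v, and the final token of w issues an r-certificate fitting h. Moreover, every r-certificate fitting h comes from the final token of some u ⊑ w.*

PROOF. (a) Let (t, η) be issued during stage s, where t has label u. Then u > r. By Claim 10(b), g[s] is held at stage s by the final token t′ of some u′ ⊑ v. As t′ is not removed, u′ ≤ u.

If u′ < u, the test guarantees that η and Θ_r(g[s]) are inconsistent. This is impossible, since both are contained in h. Thus u′ = u and t′ = t.

(b) Let g′ be a branch of w with image h. Labels below w have finitely many branches, and their images are total and different from h. Choose n such that Θ_r(g′[n]) is inconsistent with Θ_r(g″[n]) for each of these branches g″.

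By Claims 9 and 10(a), the string g′[s] meets the inconsistency condition of Test(w, r) at almost all stages s. So the final token of w issues an r-certificate at some stage. The string used for it becomes the token's only string, and is therefore a prefix of g′. Hence the certificate fits h.

Applying (a) to g gives w ⊑ v. Applying (a) to g′ gives the last assertion. □

**Claim 12** *Let T ⊆ L be an α-tree such that ψ(v,·,·) is total for v ∈ T. Let A be an α-counter, and let κ be recursive with κ(v) = A(ρ(v)) on T. If Θ_r is total on all branches, then {Θ_r(f_v) | v ∈ T} ∈ Ex_A.*

PROOF. Consider the following procedure.

> **Follow_r.** Search for r-certificates fitting the input. Whenever one is found whose token t has a label u longer than all labels used so far, announce q_r(t) with value κ(u).

Let F be the finite class of images under Θ_r of the branches of labels ≤ r. Suppose v ∈ T and h = Θ_r(f_v) ∉ F. Then the label w of Claim 11(b) exceeds r. Hence w ⊑ v, so w ∈ T and h = Θ_r(f_w).

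On h, the procedure uses successively longer nonempty initial parts of w. Its values therefore decrease, and all lie below A(α). Its last announcement is q_r(t) for the final token t of w, and this is a program for h. Proposition 4 takes care of F. □

We can now prove the theorem. Let L consist of all labels, and take T, ψ and the marking from Proposition 7. Put

C = {f_v | v ∈ T and ρ(v) ≤ β}.

This class is infinite, since T has infinitely many members of rank 0.

*Part (a).* By Claim 12 and Proposition 7(a), every image of C under a general recursive operator is in Ex_A.

To learn C itself, on input f look up the token holding f[s] at stage s, for s = 0, 1, …. Whenever a new token t appears whose label u satisfies κ_A(u) ⪯ A(β), announce p(t) with value κ_B(u). By Claim 10(b), the tokens seen on f_v are the final tokens of the initial parts of v, in order. So for f_v ∈ C the values decrease and the last program is correct. Thus C ∈ Ex_B.

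*Part (b).* Choose v ∈ T of rank β. Its extensions in T form a copy of a β-tree, and their branches belong to C. Apply Claim 10(c) and Proposition 6.

*Part (c).* Put Γ(f)(s) = 1 if stage s creates a token with an unmarked label and gives it the string f[s+1]. Otherwise put Γ(f)(s) = 0. This operator is general recursive.

By Claim 10(b), Γ(f_v) takes the value 1 exactly at the creation stages of the final tokens of the nonempty unmarked u ⊑ v. In particular, a marked child has the same image as its parent. By Proposition 7(b), Γ(C) therefore contains Γ(f_v) for every unmarked v ∈ T.

The unmarked members of T form an α-tree. Their images are distinct, because different tokens have different creation stages. Further, the image of an unmarked child differs from that of its parent only at the creation stage of the child's final token. So Proposition 6 applies.

*Part (d).* Let G be total recursive, and take i from Proposition 7(c). For almost all v ∈ T and every j, Claim 10(c) gives an m with

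f_v(m) = ψ(v, ⟨i,j⟩, f_v[m]) ≠ G(j, m).

Hence only finitely many members of C have the form G(j,·). ∎

Taking β = α gives the robust hierarchy.

**Corollary 13** *For each constructive α ≥ 1, some class belongs to Rob(Ex_A) for all α-counters A, and belongs to Ex_B for no counter B of smaller order type.*

At the finite levels, we obtain all inclusions for the two-parameter notion of [JSW01].

**Corollary 14** *Let m ≤ n and m′ ≤ n′ be natural numbers. Then Rob(Ex_m, Ex_n) ⊆ Rob(Ex_{m′}, Ex_{n′}) iff m ≤ m′ and n ≤ n′.*

PROOF. Sufficiency is immediate, as is the case n = 0. Otherwise use Theorem 8 with β = m and α = n. ∎

It is observed in [JSW01] that the finite hierarchy also withstands operators which are only required to be total on the class being learned. This extends to every fixed counter.

**Corollary 15** *Let A be an α-counter with α ≥ 1. There is a class C, identified by no γ-learner with γ < α, such that Θ(C) ∈ Ex_A for every recursive operator Θ total on C.*

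PROOF. Let ψ be constantly 0. Let L = T consist of the labels (⟨a_1,n_1⟩, …, ⟨a_l,n_l⟩) with a_i ∈ A and A(α) ≻ a_1 ≻ … ≻ a_l. This is a recursive α-tree, in which the rank of a nonempty label is the position of a_l. The class C = {f_v | v ∈ T} contains every branch of the construction. Apply Claim 12 for the upper bound, and Claim 10(c) with Proposition 6 for the lower bound. ∎

## 4 Robust Learning with Anomalies

Without robustness, Ex_b^a ⊆ Ex_d^c iff a ≤ c and b ≤ d [CS83]. With robustness, Fulk [Ful90] proved that Rob(Ex_∗^a) = Rob(Ex_∗) for all a ∈ N ∪ {∗}. We first record two collapses that persist under a mind change bound. The first uses the idea behind Fulk's theorem. The second adapts the argument of [Zeu86] and [JSW01, Theorem 16].

**Proposition 16**

(a) *Rob(Ex_b^a) = Rob(Ex_b) for a ∈ N and b ∈ N ∪ {∗}.*

(b) *Every class in Rob(Ex_0^∗) is finite.*

PROOF. (a) Let S be an image of a class in Rob(Ex_b^a) under a general recursive operator. Then Ŝ ∈ Ex_b^a. On input f, simulate a machine for Ŝ on f̂. Replace each program e by one which, on x, searches for a value taken by φ_e(⟨x,y⟩) for a + 1 different y. This shows S ∈ Ex_b.

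(b) Suppose C ∈ Rob(Ex_0^∗) is infinite. Passing to Ĉ, assume that any two members differ infinitely often. Fix a machine witnessing C ∈ Ex_0^∗.

The minimal segments on which it announces a program are pairwise inconsistent. Each member of C extends one of them, and no two members extend the same one. List these segments recursively and without repetition as σ_0, σ_1, …, with σ_0 extended by a member of C.

Put Θ(f)(x) = 1 if f extends one of σ_1, …, σ_x, and Θ(f)(x) = 0 otherwise. Then Θ is general recursive, and Θ(C) consists of Zero and infinitely many functions 0^k1^∞. By Proposition 6 with α = 1, this class is not in Ex_0^∗, a contradiction. ∎

With an unspecified finite number of anomalies and one mind change, the situation is quite different.

**Theorem 17** *There is a class in Rob(Ex_1^∗) which is not in Ex_A for any counter A.*

PROOF. List all procedures effectively, obtaining machines M_0, M_1, …. Every machine occurs in this list, up to a delay of its announcements. Let I be the set of i such that M_i makes finitely many announcements on every total function. Since counters are well-ordered, it suffices to defeat M_i for each i ∈ I.

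Run the construction of Section 3 with L the set of labels of length at most 1. Let ψ be 0 at the root. To compute ψ((i), j, σ), try the following for m = |σ|+1, |σ|+2, …, spending at least m steps before trial m.

1. If M_i makes more announcements on σ0^{m−|σ|} than on σ, output 0.
2. Otherwise, if M_i has a last announcement e on σ, and σ0 ⊆ φ_e is verified within m steps, output 1.

If Work closes a token by clause 1 at stage s, then m ≤ s. So the additional announcement is made on the string that is kept.

Fix i ∈ I. We claim that the final token of (i) eventually stays open. Otherwise Work closes it infinitely often, at strings σ_0 ⊂ σ_1 ⊂ … along its only branch g. For large k, all announcements of M_i on g have been made on σ_k. So all late closings use clause 2, with the same e. But such a closing at σ_k gives φ_e(|σ_k|) = 0 and g(|σ_k|) = 1. This contradicts σ_{k+1} ⊆ φ_e.

Let the token stay open at σ, and put g_i = σ0^∞. Neither clause ever succeeds for σ. Thus M_i makes no announcement on g_i beyond σ, and its last announcement, if any, is wrong. So D = {g_i | i ∈ I} lies in no Ex_A.

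Now let Θ_r be general recursive, and let F consist of the images of the branches of labels ≤ r. Suppose h = Θ_r(g_i) ∉ F. By Claim 11, some r-certificate fits h, and every such certificate comes from the final token t of (i). Wait for one, and announce a program for

x ↦ Θ_r(τ_x 0^∞)(x).

Here τ_x is the lexicographically first string held by t at stage x, or the empty string if t is not alive then. For almost all x we have τ_x 0^∞ = g_i. So the program makes finitely many errors.

Hence Θ_r(D) − F ∈ Ex_0^∗, and Proposition 4 gives Θ_r(D) ∈ Ex_1^∗. This includes the identity operator. ∎

**Corollary 18** *Let a, b, c, d ∈ N ∪ {∗}. Then Rob(Ex_b^a) ⊆ Rob(Ex_d^c) iff b ≤ d and at least one of the following holds: a ≠ ∗, c = ∗, b = 0, d = ∗.*

PROOF. Suppose b ≤ d. The four alternatives give the inclusion by Proposition 16(a), by definition, by Proposition 16(b), and by Fulk's theorem, respectively. If all four fail, the class of Theorem 17 belongs to the left side. By Proposition 16(a), it does not belong to the right side.

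Suppose b > d. Take C from Theorem 8 with α = β = d + 1. Then Ĉ ∈ Rob(Ex_{d+1}) ⊆ Rob(Ex_b^a). The functions f̂_v satisfy both hypotheses of Proposition 6, so Ĉ ∉ Ex_d^∗. ∎

## 5 Uniformly Robust Learning

The machine in Claim 12 is given finite information about the class F. At a limit ordinal we can dispense with this information, because the counter has room for any finite number of extra attempts.

**Theorem 19** *Let λ be a nonzero constructive limit ordinal. There is a class U which is in UniRob(Ex_A) for every λ-counter A, and is identified by no γ-learner with γ < λ.*

PROOF. Take the λ-tree T from Proposition 7. Run the construction on all labels, but now with ψ constantly 0. Put U = {f_v | v ∈ T}. The lower bound follows from Claim 10(c) and Proposition 6.

All programs p(t) are now total. The branch of the root is Zero, and a token for a child of the root created during stage s receives 0^s1.

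Fix A. Given r, put K = ∑_{u≤r} u!. By Claim 9, at most K tokens with labels ≤ r ever appear. Call them t_1, t_2, … in order of appearance. The following procedure is obtained effectively from r.

1. Announce a program for Θ_r(Zero) with value A(λ). Wait for an n such that Θ_r(0^n) is inconsistent with the input.
2. Consider the values κ_A(u) ≺ A(λ) for labels u of tokens created before stage n. Let b be the largest, or A(0) if there is none. Search for c_1, …, c_K with A(λ) ≻ c_1 ≻ … ≻ c_K ≻ b. These exist because λ is a limit.
3. Announce q_r(t_1) with value c_1. Whenever the current program q_r(t_i) has been refuted by the input and t_{i+1} has appeared, announce q_r(t_{i+1}) with value c_{i+1}. In parallel, search for an r-certificate fitting the input. Once one is found, abandon this step and run Follow_r with κ = κ_A.

Suppose Θ_r is general recursive and the input is h = Θ_r(f_v), with v ∈ T. If step 1 never ends, its announcement is correct.

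Otherwise f_v does not extend 0^n. By Claim 10(b), the final token of the initial part of v of length 1 was created before stage n. Consequently κ_A(u) ⪯ b for every nonempty u ⊑ v. Let w be the least label with Θ_r(f_w) = h.

*Case 1: w ≤ r.* By Claim 11(a), applied to f_w, no r-certificate fits h. The programs tried in step 3 are total, so every wrong one is refuted. The final token of w supplies a correct one. Hence the procedure settles on a correct program.

*Case 2: w > r.* By Claim 11(b), a fitting certificate is found. Follow_r then identifies h, as in Claim 12. Its values are at most b, and so lie below all values used earlier. ∎

At successor ordinals the opposite happens: uniformity makes the finite part of the bound useless for separation. The proof starts from the halving argument of [JSW01, Proposition 14 and Theorem 44], and uses it to extract new machines.

**Theorem 20** *Let λ be zero or a limit ordinal, and let n ∈ N. Let A be a (λ+n)-counter, and let A′ be its initial part up to and including A(λ). Then UniRob(Ex_A) ⊆ Rob(Ex_{A′}).*

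PROOF. By closure under general recursive operators, it suffices to show that each C ∈ UniRob(Ex_A) is in Ex_{A′}.

Put K = 2^{n+1}. Given pairwise inconsistent segments σ_1, …, σ_K, we define an operator Θ. By the recursion theorem with parameters, the definition may use the A-machine M that uniformity assigns to Θ, and everything is effective in the given segments.

We build a stream of values for each index k ∈ {1, …, K}. Initially all indices are active.

*Round 0.* For m = 1, 2, …, extend all streams to 0^m, until M has made an announcement on 0^m. Then put τ = 0^m.

*Rounds 1, …, n + 1.* Split the active indices into equal halves I_0 and I_1. For m = 0, 1, …, extend the streams of I_c to τc0^m for both c = 0 and c = 1. Stop when, for some c, M has made more announcements on τc0^m than on τ. Choose such a c, keep only I_c active, and replace τ by τc0^m. Complete the streams of the other half with zeros.

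If all rounds end, one index remains active, and its stream is τ. Call it the survivor. Define Θ(f) as follows.

- If f extends no σ_k, output Zero.
- If f extends σ_k, output the stream of k. Should k become the survivor, continue with f(0), f(1), …, so that Θ(f) = τf.

Every stream other than a survivor's is infinite. So Θ is general recursive, whether or not the rounds end. Therefore M identifies Θ(C).

Suppose all rounds end, with survivor k. Then M has made at least n + 2 announcements on τ, so the last of them carries an ordinal below λ. Define M′ on f by simulating M on τf from that announcement on, replacing each program e by a program for x ↦ φ_e(|τ| + x). This machine uses only ordinals below λ, and identifies every f ∈ C extending σ_k. Call (σ_k, M′) a *solved pair*. By running through all lists of K pairwise inconsistent segments, we can enumerate the solved pairs.

Next, suppose that every σ_k has an extension in C. Then all rounds do end. If round 0 did not, M would make no announcement on Zero ∈ Θ(C). If a later round did not, M would have the same last announcement on the two distinct members τ00^∞ and τ10^∞ of Θ(C).

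Any K distinct members of C have pairwise inconsistent prefixes. Hence fewer than K members of C fail to extend the segment of some solved pair. All other members are identified by searching for a solved pair (σ, M′) with σ ⊆ f, and then running M′. This uses only ordinals below λ. By Proposition 4, C ∈ Ex_{A′}. ∎

For λ = 0 there are no solved pairs, and we recover the known fact that C is finite [JSW01]; see also [CJSW04]. Combining the two theorems gives the following.

**Corollary 21** *Let A be an α-counter with α ≥ 1. Some class in UniRob(Ex_A) lies outside Ex_B for all counters B of smaller order type iff α is a limit ordinal.*

## 6 Conclusions

Every constructive level of the mind change hierarchy has a robust witness which is independent of ordinal notations and has no infinite subclass in **NUM**. The complexity β of a class and the complexity α ≥ 1 of its hardest image can be any constructive ordinals with β ≤ α. Uniformly robust witnesses, on the other hand, exist exactly at the limit levels.

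Two questions remain. First, our proof of Theorem 8 covers all recursive operators that are total on the recursive functions. For operators total only on the class itself, we have obtained the weaker Corollary 15, and we do not know whether all of Theorem 8 holds for them. Second, counters of the same order type can differ in power. It would be interesting to know whether, for arbitrary counters A and B, the inclusion Rob(Ex_A) ⊆ Ex_B already implies Ex_A ⊆ Ex_B.
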